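# ASYMPTOTIC OPTIMALITY OF THE SQUARE ROOT AMONG FACTORED CENTRAL PATH EQUATIONS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuously differentiable rule for factoring $n\times n$ positive definite matrices as $X=L(X)L(X)^T$ yields a central path equation

$$L(X)^TSL(X)=\mu I$$

for semidefinite programming (SDP), and hence a pure Newton direction. The rule $L(X)=X^{1/2}$ gives the direction of Monteiro and Tsuchiya. We prove that, as $n\to\infty$, this rule is optimal in two respects. First, in every unitarily invariant norm, its worst-case relative sensitivity has the same limit as the infimum over all rules. This infimum tends to $1/\sqrt2$ in the Frobenius norm and equals $\pi^{-1}\log n+O(\log\log n)$ in the operator norm. Second, in the limit no rule guarantees the existence of its Newton direction on a larger operator norm neighborhood of the central path. Moreover, for any given long-step neighborhood and all large $n$, the Newton system of every rule is unsolvable at some point of that neighborhood for some SDP. The factor $\log n$ persists for discontinuous rules, and in the second derivative of every $C^2$ symmetric central path map having the eigenvalues of $XS$.

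**Key words.** semidefinite programming, interior-point methods, pure Newton directions, matrix square root, Cholesky factorization, triangular truncation

**AMS subject classifications.** 90C22, 90C51, 15A23, 15A60

## 1. Introduction

Primal-dual interior-point methods for semidefinite programming (SDP) rewrite the equation $XS=\mu I$ in a symmetric form before linearizing it. Monteiro and Tsuchiya [11] call a search direction *pure Newton* if it is the Newton direction of an equation $\Phi(X,S)=\mu I$ in which $\Phi$ is one fixed map. The first example, due to Alizadeh, Haeberly, and Overton [1], has $\Phi=(XS+SX)/2$. The map proposed in [11] is $\Phi=X^{1/2}SX^{1/2}$. Its eigenvalues are those of $XS$, which define the usual neighborhoods of the central path, and it leads to polynomial short-step and semilong-step algorithms. The long-step algorithm of [11], in contrast, uses a scaling that depends on the iterate.

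The square root is only one possible choice. If $X=L(X)L(X)^T$, then

$$\Phi_L(X,S)\equiv L(X)^TSL(X) \tag{1.1}$$

is also symmetric and has the eigenvalues of $XS$. Maps built from Cholesky factors were studied by Monteiro and Zanjácomo [12, 13] and, with suitable scalings, in the long-step framework of Burer and Monteiro [3]. Chua [4] used Cholesky factors in a basis adapted to the weights to define weighted centers. Existence conditions for search directions are given by Shida, Shindoh, and Kojima [15] and by Tunçel and Wolkowicz [17]. Todd [16] compares many directions.

The analysis in [11] rests on an estimate, (2.16) there, for the derivative $\dot L$ of $L=X^{1/2}$ along $\Delta X$:

$$\|L^{-1}\dot L\|_F\le\psi\,\|L^{-1}\Delta XL^{-T}\|_F,\qquad \psi=1/\sqrt2. \tag{1.2}$$

An estimate of this form guarantees that the Newton direction exists in every operator norm neighborhood of radius $\gamma<1/(2\psi)$. In linear programming $\psi=1/2$, and every $\gamma<1$ is allowed. If the operator norm is used in (1.2), the best constant grows like $\log n$. This was shown for the square root by Mathias [10]; for the Cholesky factor, see Drmač, Omladič, and Veselić [6] and Edelman and Mascarenhas [7].

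These results concern particular factorizations, and they leave room for a better one. Is there a rule $L$ with a smaller constant in (1.2), or without the factor $\log n$? Is there one whose Newton direction exists on a larger neighborhood, perhaps on a whole long-step neighborhood, so that rescaling becomes unnecessary? We know of no earlier work that optimizes over all rules. For continuously differentiable rules we prove the following.

1. In every unitarily invariant norm, the infimum of the constant in (1.2) over all rules has the same limit, as $n\to\infty$, as the constant of the square root. Every rule has $\psi^2\ge(1-1/n)/2$ in the Frobenius norm and $\psi\ge\pi^{-1}\log n-O(\log\log n)$ in the operator norm.
2. There is a number $\gamma_*\in[1/\sqrt2,\sqrt3/2]$ with two properties. Below radius $\gamma_*$, the square root direction exists for every SDP of every order. At any radius above $\gamma_*$, the direction of every rule fails to exist for some SDP once $n$ is large. The same failure occurs in the long-step neighborhood of any parameter $\gamma\in(0,1)$ once $n\gamma^2$ exceeds an absolute constant.

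The maps (1.1) are exactly the continuously differentiable symmetric maps that are linear in $S$ and have the eigenvalues of $XS$. We also extend the logarithmic lower bound to arbitrary, possibly nonmeasurable, rules and to the second derivative of $C^2$ maps that are nonlinear in $S$.

These bounds cannot be obtained by examining one point, since a rule can attain $\psi=1/2$ at any prescribed $X$. We instead average the derivative of $L$ over a large part of the group of unit lower triangular matrices and compress it to a random subspace. For every rule that is not already too sensitive, the result is close to the derivative of the Cholesky factor. The derivative of the square root is in turn an average of Cholesky derivatives, so it is no worse than they are. Linearizing a nonlinear map by averaging over a group is an idea from Banach space theory (see Lindenstrauss [8]). The integration by parts that identifies our average is the one behind Korn's first inequality.

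Section 2 introduces factor rules and gives the upper bounds for the square root. Section 3 develops the averaging argument. Sections 4 and 5 apply it to sensitivity and to the existence of the Newton direction. Section 6 contains the two extensions, and section 7 discusses the scope of the results.

**1.1. Notation and terminology.** We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the real symmetric and the positive definite matrices of order $n\ge2$. We put $A\bullet B=\operatorname{Tr}A^TB$, $[A,B]=AB-BA$, and $e_{ij}=e_ie_j^T$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm of a vector. The symbol $|||\cdot|||$ stands for any unitarily invariant norm given, for matrices of all sizes, by one symmetric gauge function of the nonzero singular values. We normalize it by $|||e_{11}|||=1$, so that $\|A\|\le|||A|||\le\|A\|_1$. Expectation is denoted by $\mathbb E$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

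## 2. Factor rules and preliminary discussion

In this section, we define factor rules, relate their derivatives to the solvability of the Newton system, and bound these derivatives for the square root.

**2.1. The SDP problem and factor rules.** An SDP of order $n$ is a pair of problems

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

where $C,A_1,\dots,A_m\in\mathcal S^n$ and the $A_i$ are linearly independent. Since the data will vary, we regard the neighborhoods as subsets of $\mathcal S^n_{++}\times\mathcal S^n_{++}$. For $\gamma\in(0,1)$ and $\mu\equiv X\bullet S/n$, the semilong-step and long-step neighborhoods are

$$\mathcal N_\infty(\gamma)\equiv\{(X,S):\max_i|\lambda_i[XS]-\mu|\le\gamma\mu\},\qquad \mathcal N_{-\infty}(\gamma)\equiv\{(X,S):\lambda_{\min}[XS]\ge(1-\gamma)\mu\}.$$

A *rule* of order $n$ is any function $L:\mathcal S^n_{++}\to\Re^{n\times n}$ with $L(X)L(X)^T=X$. It is *smooth* if it is of class $C^1$. We write $L_{\rm sq}(X)=X^{1/2}$. For a fixed nonsingular $P$, the rule $P^{-1}(PXP^T)^{1/2}$ gives the scaled equation of [11].

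A map $\Phi:\mathcal S^n_{++}\times\mathcal S^n_{++}\to\mathcal S^n$ is *isospectral* if $\Phi(X,S)$ and $XS$ always have the same eigenvalues, with multiplicities.

**LEMMA 2.1.** *Let $\Phi$ be isospectral, and suppose that it is either $C^2$, or $C^1$ and linear in $S$. Then there is a smooth rule $L$ such that*

$$\Phi'(X,X^{-1})[0,\Delta S]=L(X)^T\Delta S\,L(X)\quad\text{for all }X,\ \Delta S. \tag{2.1}$$

*In the second case, $\Phi=\Phi_L$.*

*Proof.* We have $\Phi(X,X^{-1})=I$. The linear map

$$\Lambda_X(K)\equiv\lim_{t\to0}t^{-1}\big(\Phi(X,X^{-1/2}(I+tK)X^{-1/2})-I\big)$$

preserves eigenvalues, because each difference quotient has the eigenvalues of $K$. In both cases it is a $C^1$ function of $X$. A linear bijection of $\mathcal S^n$ that maps the semidefinite cone onto itself is a congruence [14]. Since $\Lambda_X(I)=I$, it follows that $\Lambda_X(K)=Q^TKQ$, where $Q$ is orthogonal and unique up to sign. The correspondence between $Q$ and $\Lambda_X$ is a smooth double covering and $\mathcal S^n_{++}$ is convex, so $Q=Q(X)$ can be chosen of class $C^1$. Take $L(X)=X^{1/2}Q(X)$. The last assertion is (2.1) with $\Delta S=S$. □

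**2.2. The Newton direction.** For a smooth rule and $H\in\mathcal S^n$, define the *relative derivative*

$$E_X(H)\equiv L^{-1}\,L'(X)[LHL^T],\qquad L=L(X).$$

Differentiating $LL^T=X$ gives $E_X(H)+E_X(H)^T=H$. Thus $\Omega_X(H)\equiv E_X(H)-H/2$ is skew-symmetric, and the symmetric matrix

$$B_X(H)\equiv E_X(H)H+HE_X(H)^T=H^2+[\Omega_X(H),H] \tag{2.2}$$

has trace $\|H\|_F^2$. The two quantities that we minimize over $L$ are

$$\psi(L)\equiv\sup_{X,\,H\ne0}\frac{|||E_X(H)|||}{|||H|||},\qquad \beta(L)\equiv\sup_{X,\,H\ne0}\frac{\|B_X(H)\|_1}{\|H\|_F^2}.$$

We write $\psi_F$ and $\psi_{\rm op}$ when the norm is the Frobenius or the operator norm. By (2.2), $1\le\beta(L)\le2\psi_F(L)$.

Let $(X,S)$ be strictly feasible and $\sigma\in[0,1]$. Put $V=L^TSL$, $H=L^{-1}\Delta XL^{-T}$, and $K=L^T\Delta SL$. The Newton system for $\Phi_L=\sigma\mu I$ is

$$E_X(H)^TV+VE_X(H)+K=\sigma\mu I-V, \tag{2.3a}$$

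$$\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad A_i\bullet\Delta X=0,\quad i=1,\dots,m. \tag{2.3b}$$

For fixed $X$, the matrix $V$ ranges over all of $\mathcal S^n_{++}$ as $S$ does, and $\mu=\operatorname{Tr}V/n$.

We call $(X,S)$ *singular* for $L$ if $V\bullet B_X(H)=0$ for some $H\ne0$. We say that $L$ *breaks down* in a set $\mathcal N$ if, for every $\sigma\in[0,1]$, there are an SDP and a strictly feasible pair in $\mathcal N$ at which (2.3) has no solution.

**LEMMA 2.2.** *Let $L$ be a smooth rule.*

(a) *If $\gamma\beta(L)<1$, then for every SDP, system (2.3) has a unique solution at every strictly feasible pair in $\mathcal N_\infty(\gamma)$.*

(b) *If the interior of $\mathcal N$ contains a singular pair, then $L$ breaks down in $\mathcal N$.*

*Proof.* By (2.3b), $H\bullet K=\Delta X\bullet\Delta S=0$. Hence the inner product of $H$ with the left-hand side of (2.3a) equals $V\bullet B_X(H)$.

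(a) For $H\neq0$ we have $V\bullet B_X(H)\ge\mu\|H\|_F^2-\gamma\mu\|B_X(H)\|_1>0$. The homogeneous system therefore forces $H=0$, and then $K=0$ and $\Delta y=0$. As the system is square, (a) follows.

(b) Let $V\bullet B=0$, where $B=B_X(H_0)$ and $H_0\ne0$. Put $N=(\sigma\operatorname{Tr}H_0/n)I-H_0$.

We claim that $N$ is not a multiple of $B$. Otherwise $H_0$ would commute with $B$, so $[[\Omega_X(H_0),H_0],H_0]=0$ by (2.2). In an eigenbasis of $H_0$ this gives $[\Omega_X(H_0),H_0]=0$. Then $B=H_0^2$, contradicting $V\bullet B=0$.

After an arbitrarily small change of $S$, we may thus assume that $V\bullet B=0$ and $V\bullet N\ne0$, with the pair still in $\mathcal N$. Let the $A_i$ be a basis of the orthogonal complement of $LH_0L^T$, and set $b_i=A_i\bullet X$ and $C=S$. Then $(X,S)$ is strictly feasible, and (2.3b) forces $H=tH_0$ for some $t$, and $H_0\bullet K=0$. The inner product of (2.3a) with $H_0$ reads $t\,V\bullet B=V\bullet N$, which is impossible. □

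**2.3. The square root and the Cholesky factor.** Let $\mathcal T(H)$ be the strictly lower triangular part of $H$ plus half of its diagonal. For the Cholesky rule, $E_X(H)$ is lower triangular and hence equals $\mathcal T(H)$. The constants of this rule in order $k$ are

$$\tau_k\equiv\max_{0\ne H\in\mathcal S^k}\frac{|||\mathcal T(H)|||}{|||H|||},\qquad \beta_k\equiv\max_{0\ne H\in\mathcal S^k}\frac{\|\mathcal T(H)H+H\mathcal T(H)^T\|_1}{\|H\|_F^2}.$$

Bordering $H$ with zeros shows that both sequences are nondecreasing. We set

$$\tau_*\equiv\lim_{k\to\infty}\tau_k\in(0,\infty],\qquad \gamma_*\equiv\lim_{k\to\infty}1/\beta_k.$$

**LEMMA 2.3.** *In order $n$, $\psi(L_{\rm sq})\le\tau_n$ and $\beta(L_{\rm sq})\le\beta_n$.*

*Proof.* Work in an orthonormal basis in which $X^{1/2}=\operatorname{diag}(w_1,\dots,w_n)$. Differentiating $L^2=X$ gives $E_X(H)_{ij}=w_jH_{ij}/(w_i+w_j)$. If $t_1,\dots,t_n$ are independent exponential random variables with rates $w_1,\dots,w_n$, then for $i\ne j$ the event $t_j<t_i$ has probability $w_j/(w_i+w_j)$. Hence

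$$E_X(H)=\mathbb E\,\Pi\,\mathcal T(\Pi^TH\Pi)\,\Pi^T,$$

where the permutation matrix $\Pi$ sorts the $t_i$. Both bounds follow from the triangle inequality. □

**LEMMA 2.4.** *The following statements hold for $k\ge2$.*

(a) *In the Frobenius norm, $\tau_k=1/\sqrt2$. In the operator norm, $\tau_k\le\pi^{-1}\log k+O(1)$.*

(b) *We have $2/\sqrt3\le\beta_k\le\sqrt2$, and hence $1/\sqrt2\le\gamma_*\le\sqrt3/2$.*

(c) *If $k=2q$, there is $H\in\mathcal S^k$ with zero diagonal and entries in $[-1,1]$ such that*

$$\|H\|\le\pi,\qquad \big|\,\|\mathcal T(H)\|-\log q\,\big|\le1,\qquad \max_a\sum_b|H_{ab}|\le2(1+\log q).$$

*Proof.* The first part of (a) follows from $\|\mathcal T(H)\|_F^2=\frac12\|H\|_F^2-\frac14\sum_aH_{aa}^2$. The second follows from the fact that deleting the entries above the diagonal of a $k\times k$ matrix is a map of norm $\pi^{-1}\log k+O(1)$ with respect to the operator norm [2, 9].

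The upper bound in (b) follows from (a). For the lower bound, take

$$H=\begin{pmatrix}2&\sqrt8\\ \sqrt8&2\end{pmatrix},\qquad \mathcal T(H)H+H\mathcal T(H)^T=\begin{pmatrix}4&4\sqrt8\\4\sqrt8&20\end{pmatrix}.$$

The second matrix has eigenvalues $12\pm8\sqrt3$ and trace norm $16\sqrt3$, while $\|H\|_F^2=24$.

For (c) we use the classical example. Let $\Gamma$ be the skew-symmetric $q\times q$ matrix with off-diagonal entries $1/(a-b)$. Hilbert's inequality states that $\|\Gamma\|\le\pi$. The strictly lower part $\Gamma_-$ has row and column sums at most $1+\log q$. Testing it on the vector of ones gives $\|\Gamma_-\|\ge\sum_{d=2}^q1/d\ge\log q-1$. Take $H=\Gamma\otimes\Theta$ with $\Theta=e_{21}-e_{12}\in\Re^{2\times2}$, so that $\mathcal T(H)=\Gamma_-\otimes\Theta$. □

## 3. Technical results

In this section, we show that $\mathcal T$ can be recovered approximately from the relative derivatives of any smooth rule for which $\psi(L)$ or $\beta(L)$ is not too large.

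Let $G$ be the group of $n\times n$ lower triangular matrices with unit diagonal, equipped with Lebesgue measure in the entries below the diagonal. Left and right translations are affine maps with determinant one, so they preserve this measure. The norm and inner product of $L^2(G)$, for scalar or vector-valued functions, are written $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$. For strictly lower triangular $T$, put

$$\partial_Tf(g)\equiv\frac{d}{dt}f(ge^{tT})\Big|_{t=0},\qquad \partial_{ij}\equiv\partial_{e_{ij}}\quad(i>j).$$

The operator $\partial_T$ is linear in $T$. By invariance of the measure, it is skew-adjoint on compactly supported $C^1$ functions, and such functions satisfy

$$\|f(\cdot\,e^T)-f\|_G\le\|\partial_Tf\|_G. \tag{3.1}$$

An *$\epsilon$-flat cutoff* is a compactly supported $C^\infty$ function $\chi:G\to\Re$ with $\|\chi\|_G=1$ and $\|\partial_{ij}\chi\|_G\le\epsilon$ for all $i>j$.

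**LEMMA 3.1.** *An $\epsilon$-flat cutoff exists for every $\epsilon>0$.*

*Proof.* Fix a compactly supported $C^\infty$ function $\chi_0$ with $\|\chi_0\|_G=1$. Let $D=\operatorname{diag}(R,R^2,\dots,R^n)$, and let $\chi(g)$ be the multiple of $\chi_0(D^{-1}gD)$ that has norm one. Since $D^{-1}e_{ij}D=R^{j-i}e_{ij}$, we get $\|\partial_{ij}\chi\|_G=R^{j-i}\|\partial_{ij}\chi_0\|_G$. Now take $R$ large. □

**LEMMA 3.2.** *If $T_1,\dots,T_r$ are commuting strictly lower triangular matrices and $f_1,\dots,f_r:G\to\Re^n$ are compactly supported $C^1$ functions, then*

$$\Big\|\sum_i\partial_{T_i}f_i\Big\|_G^2\le\sum_{i,l}\|\partial_{T_i}f_l\|_G^2.$$

*Proof.* By approximation, we may assume that the $f_i$ are $C^\infty$. The operators $\partial_{T_i}$ commute, so two integrations by parts give

$$\langle\partial_{T_i}f_i,\partial_{T_l}f_l\rangle_G=\langle\partial_{T_l}f_i,\partial_{T_i}f_l\rangle_G.$$

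Sum over $i,l$ and apply the Cauchy–Schwarz inequality. □

A pointwise version of this inequality would need an extra factor $r$. All of our lower bounds come from saving that factor.

For the rest of the section, fix integers $k\ge2$ and $r\ge1$ with $kr\le n$, and let $I_a=\{(a-1)r+1,\dots,ar\}$ for $a=1,\dots,k$. With independent uniform random signs $s_i$, put

$$v_a\equiv r^{-1/2}\sum_{i\in I_a}s_ie_i,\qquad J\equiv[v_1,\dots,v_k]\in\Re^{n\times k}.$$

Then $J^TJ=I$, and $v_av_b^T$ is strictly lower triangular for $a>b$.

Let $M>0$. A $C^1$ map $W:G\to\Re^{n\times n}$ with rows $w_l$ is called *$M$-regular* if, for all $g\in G$, all $a>b$, and all $c$,

$$\|W(g)\|\le1,\qquad \sum_{i\in I_a}\sum_{j\in I_b}\sum_{l\in I_c}|\partial_{ij}w_l(g)|^2\le M^2r^2. \tag{3.2}$$

**LEMMA 3.3.** *Let $W$ be $M$-regular, and let $\chi$ be an $\epsilon$-flat cutoff with $\epsilon\le M/(10\sqrt r)$. Then for all $a>b$ and all $c$,*

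$$\mathbb E\,\big\|v_c^T\,\partial_{v_av_b^T}(\chi W)\big\|_G^2\le4M^2/r.$$

*Proof.* For $(i,j,l)\in I_a\times I_b\times I_c$, let $z_{ijl}=\partial_{ij}(\chi w_l)$. By (3.2),

$$\Sigma\equiv\sum_{i,j,l}\|z_{ijl}\|_G^2\le(Mr+\epsilon r^{3/2})^2\le\tfrac43M^2r^2.$$

The quantity to be bounded is $r^{-3}\,\mathbb E\|\sum s_is_js_lz_{ijl}\|_G^2$. It therefore suffices to show that this expectation is at most $3\Sigma$.

If $c\notin\{a,b\}$, the products $s_is_js_l$ are orthonormal, and the expectation equals $\Sigma$. If $c=a$, it equals

$$\sum_{j\in I_b}\Big(\Big\|\sum_{i\in I_a}z_{iji}\Big\|_G^2+\sum_{i<l}\|z_{ijl}+z_{lji}\|_G^2\Big).$$

The matrices $e_{ij}$ with $(i,j)\in I_a\times I_b$ commute, since all their products vanish. By Lemma 3.2, the first terms add up to at most $\Sigma$. The second terms add up to at most $2\Sigma$. The case $c=b$ is the same with the roles of $i$ and $j$ exchanged. □

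To any rule $L$ we attach the orthogonal matrices

$$U(g)\equiv g^{-1}L(gg^T),\qquad g\in G,$$

which compare $L$ with the Cholesky rule. If $L$ is smooth, we also put

$$F_g(H)\equiv U\,E_{gg^T}(U^THU)\,U^T,\qquad U=U(g).$$

Being an orthogonal conjugate of $E_{gg^T}$, the map $F_g$ obeys the bounds that define $\psi(L)$ and $\beta(L)$, and $F_g(H)+F_g(H)^T=H$. Applying $\partial_T$ to the identity $L(gg^T)=gU(g)$ gives $L'(gg^T)[g(T+T^T)g^T]=gTU+g\,\partial_TU$, that is,

$$F_g(T+T^T)=T+(\partial_TU)\,U^T. \tag{3.3}$$

The next theorem is the main tool of the paper.

**THEOREM 3.4.** *Let $L$ be a smooth rule for which $U$ is $M$-regular, and let $\chi$ be as in Lemma 3.3. For $H\in\mathcal S^k$, define the average*

$$\mathcal F(H)\equiv\mathbb E\int_G J^TF_g(JHJ^T)J\;\chi(g)^2\,dg.$$

*Then for all $a,b$,*

$$|\mathcal F(H)_{ab}-\mathcal T(H)_{ab}|\le\frac{2M}{\sqrt r}\,|H_{ab}|. \tag{3.4}$$

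*Proof.* The map $\mathcal F$ is linear and satisfies $\mathcal F(H)+\mathcal F(H)^T=H$. If $D$ is a $k\times k$ diagonal matrix of signs, then $JD$ and $J$ have the same distribution, so $\mathcal F(H)=D\mathcal F(DHD)D$. It follows that $\mathcal F$ maps diagonal matrices to diagonal matrices, and maps $e_{ab}+e_{ba}$ to a combination of $e_{ab}$ and $e_{ba}$ when $a\ne b$. Hence $\mathcal F(H)_{ab}=\theta_{ab}H_{ab}$, where $\theta_{ab}+\theta_{ba}=1$ for all $a,b$.

Let $a>b$ and $T=v_av_b^T$. Using (3.3), and then $v_a^TUU^Tv_b=0$, we obtain

$$\theta_{ab}-1=\mathbb E\int_G v_a^T(\partial_TU)U^Tv_b\,\chi^2\,dg=\mathbb E\,\big\langle v_a^T\partial_T(\chi U),\ \chi\,v_b^TU\big\rangle_G.$$

Since $\|\chi v_b^TU\|_G=1$, Lemma 3.3 gives $|\theta_{ba}|=|\theta_{ab}-1|\le2M/\sqrt r$. □

We close the section with two sufficient conditions for regularity.

**LEMMA 3.5.** *If $L$ is smooth and $\psi(L)<\infty$, then $U$ is $M$-regular with $M=2(2\psi(L)+1)r^{1/3}$.*

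*Proof.* Let $\omega=2\psi(L)+1$. By (3.3), $|||\partial_TU|||\le\omega|||T|||$ for every strictly lower triangular $T$.

Fix $g$, $a>b$, and $c$. Partition $I_a\times I_b$ into $r$ sets, each the graph of a bijection. For one of these sets, let $Y_1,\dots,Y_r$ be the $r\times n$ matrices formed by the rows in $I_c$ of the corresponding derivatives $\partial_{ij}U(g)$. Let $Y=\sum_p\pm Y_p$, with independent uniform signs. Then $\|Y_p\|\le\omega$ and $|||Y|||\le\omega\phi$, where $\phi$ is the norm of the identity matrix of order $r$.

Averaging the singular values of $Y$ over cyclic shifts gives $|||Y|||\ge\phi\|Y\|_1/r$. Hence $\|Y\|_1\le\omega r$. The expansion of $\mathbb E\operatorname{Tr}(YY^T)^2$ has at most $3r^2$ nonzero terms, each at most $r\omega^4$. The inequalities of Hölder and Jensen now yield

$$\sum_p\|Y_p\|_F^2=\mathbb E\|Y\|_F^2\le\mathbb E\Big[\|Y\|_1^{2/3}\big(\operatorname{Tr}(YY^T)^2\big)^{1/3}\Big]\le3^{1/3}\omega^2r^{5/3}.$$

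Summing over the $r$ sets gives (3.2). □

**LEMMA 3.6.** *If $L$ is smooth and $\beta(L)<\infty$, then $U$ is $M$-regular with $M=6\beta(L)$.*

*Proof.* Write $\beta=\beta(L)\ge1$. It suffices to show that $\|\partial_{ij}U(g)\|_F\le6\beta$ for all $g$ and $i>j$. Let $\Omega(H)=F_g(H)-H/2$. By (2.2),

$$\|[\Omega(H),H]\|_1\le2\beta\|H\|_F^2\quad\text{for all }H\in\mathcal S^n. \tag{3.5}$$

Take $H=(e_{ij}+e_{ji})/\sqrt2$. Let $P$ be the orthogonal projector onto its kernel, and let $\Omega_0=P\Omega(H)P$. The nonzero eigenvalues of $H$ are $\pm1/\sqrt2$, and both are simple. Writing the commutator in (3.5) in an eigenbasis of $H$, we find that

$$\|\Omega(H)-\Omega_0\|_F\le\sqrt2\,\|[\Omega(H),H]\|_F\le2\sqrt2\,\beta.$$

Suppose that $\Omega_0\ne0$. In a suitable orthonormal basis, it is a direct sum of a zero block and $2\times2$ blocks $\omega_p\Theta$. Replace each of the latter by $\omega_p\operatorname{diag}(1,-1)/\|\Omega_0\|_F$. This gives a symmetric matrix $K=PKP$ with $\|K\|_F=1$ and $\|[\Omega_0,K]\|_1=2\|\Omega_0\|_F$. Applying (3.5) to $H+K$ and $H-K$ and subtracting the two commutators, we get

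$$\|[\Omega(H),K]+[\Omega(K),H]\|_1\le4\beta.$$

Multiplication by $P$ on both sides turns the matrix on the left into $[\Omega_0,K]$. Hence $\|\Omega_0\|_F\le2\beta$.

Thus $\|\Omega(H)\|_F\le2\sqrt3\,\beta$ in all cases. By (3.3), $(\partial_{ij}U)U^T=\sqrt2\,\Omega(H)-(e_{ij}-e_{ji})/2$, whose Frobenius norm is at most $2\sqrt6\,\beta+1/\sqrt2\le6\beta$. □

## 4. The least possible sensitivity

In this section, we apply the preceding results to $\psi$. Let $\psi^*_n$ denote the infimum of $\psi(L)$ over all smooth rules of order $n$.

**THEOREM 4.1.** *For every unitarily invariant norm as in section 1.1,*

$$\lim_{n\to\infty}\psi_n^*=\lim_{n\to\infty}\psi(L_{\rm sq})=\tau_*,$$

*where the common value may be infinite.*

*Proof.* By Lemma 2.3, $\psi_n^*\le\psi(L_{\rm sq})\le\tau_*$. It remains to prove that $\liminf_n\psi_n^*\ge\tau_k$ for each fixed $k\ge2$.

Choose $H\in\mathcal S^k$ with $|||H|||=1$ and $|||\mathcal T(H)|||=\tau_k$, and let $r=\lfloor n/k\rfloor$. We need only consider rules with $\psi(L)\le\tau_k$. Since $|||JHJ^T|||=1$, and neither compression nor averaging increases the norm, we have $|||\mathcal F(H)|||\le\psi(L)$. The entries of $H$ lie in $[-1,1]$. Hence Lemma 3.5 and (3.4) give

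$$\psi(L)\ge\tau_k-4k^2(2\tau_k+1)\,r^{-1/6}.$$

The last term tends to zero as $n\to\infty$. □

For the two norms used in path-following methods, the bounds can be made quantitative.

**THEOREM 4.2.** *Every smooth rule $L$ of order $n$ satisfies the following lower bounds.*

(a) $\psi_F(L)\ge\sqrt{(1-1/n)/2}$, *whereas* $\psi_F(L_{\rm sq})\le1/\sqrt2$.

(b) *For large $n$,* $\psi_{\rm op}(L)\ge\pi^{-1}\log n-O(\log\log n)$, *whereas* $\psi_{\rm op}(L_{\rm sq})\le\pi^{-1}\log n+O(1)$.

*Proof.* The upper bounds, which go back to [10, 11], follow from Lemmas 2.3 and 2.4(a).

(a) Let $u_1,\dots,u_n$ be the rows of $U$; they are orthonormal. By (3.3) with $T=e_{i1}$,

$$2\psi_F(L)^2\ge1+2\langle\partial_{i1}u_i,u_1\rangle+\sum_{l=1}^n|\partial_{i1}u_l|^2,\qquad i=2,\dots,n. \tag{4.1}$$

Let $\chi$ be an $\epsilon$-flat cutoff, and put

$$x\equiv\sum_{i\ge2}\int_G\langle\partial_{i1}u_i,u_1\rangle\chi^2dg=\Big\langle\sum_{i\ge2}\partial_{i1}(\chi u_i),\ \chi u_1\Big\rangle_G.$$

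Since $|u_l|=1$, we have $|\partial_{i1}(\chi u_l)|^2=\chi^2|\partial_{i1}u_l|^2+(\partial_{i1}\chi)^2$. Lemma 3.2 therefore gives

$$\sum_{i,l\ge2}\int_G|\partial_{i1}u_l|^2\chi^2dg\ge x^2-n^2\epsilon^2.$$

Also, $\langle\partial_{i1}u_1,u_i\rangle=-\langle\partial_{i1}u_i,u_1\rangle$, so the Cauchy–Schwarz inequality gives

$$\sum_{i\ge2}\int_G|\partial_{i1}u_1|^2\chi^2dg\ge\frac{x^2}{n-1}.$$

Summing (4.1) over $i$ and integrating against $\chi^2$, we obtain

$$2(n-1)\psi_F(L)^2\ge n-1+2x+\frac{n\,x^2}{n-1}-n^2\epsilon^2\ge(n-1)\Big(1-\frac1n\Big)-n^2\epsilon^2.$$

Now let $\epsilon\to0$.

(b) We may assume that $\psi_{\rm op}(L)\le\log n$. Let $r=\lceil(\log n)^{12}\rceil$, $q=\lfloor n/(2r)\rfloor$, and $k=2q$, and take $H$ from Lemma 2.4(c). By Lemma 3.5, the factor $2M/\sqrt r$ in (3.4) is at most $12/\log n$. The absolute row and column sums of $\mathcal F(H)-\mathcal T(H)$ are therefore $O(1)$, and so is its operator norm. Hence

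$$\pi\,\psi_{\rm op}(L)\ge\|\mathcal F(H)\|\ge\log q-O(1)=\log n-O(\log\log n).\qquad\square$$

## 5. The largest possible neighborhood

In this section, we determine how far from the central path the Newton direction of a smooth rule can be guaranteed to exist when $n$ is large. We first show that a value close to $\beta_k$ is reached on a matrix of low rank. This leaves enough freedom to control $\mu$.

**LEMMA 5.1.** *Let $\gamma\in(0,1)$, $2\le k\le n$, and $r=\lfloor n/k\rfloor$. Suppose that the smooth rule $L$ has no singular pair in the interior of $\mathcal N_\infty(\gamma)$. Then there are $X$ and $H$ such that $B=B_X(H)$ satisfies*

$$\operatorname{Tr}B=1,\qquad \operatorname{rank}B\le2k,\qquad \|B\|_1\ge\beta_k-\frac{72}{\gamma\sqrt r}.$$

*Proof.* We first claim that $\beta(L)\le3/\gamma$. Otherwise some $B=B_X(H)$ has trace one and trace norm $\zeta>3/\gamma$. The matrix $V=I-\zeta^{-1}\operatorname{sgn}(B)$ then satisfies $V\bullet B=0$ and $\|V-I\|<\gamma/3$. Thus $\mu>2/3$ and $\|V-\mu I\|<2\gamma/3<\gamma\mu$, contrary to the hypothesis.

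By Lemma 3.6, Theorem 3.4 applies with $M=18/\gamma$. Let $H_0\in\mathcal S^k$ attain $\beta_k$, with $\|H_0\|_F=1$. By (3.4), $\|\mathcal F(H_0)-\mathcal T(H_0)\|_F\le2M/\sqrt r$. Hence

$$\|\mathcal F(H_0)H_0+H_0\mathcal F(H_0)^T\|_1\ge\beta_k-4M/\sqrt r.$$

The matrix on the left is an average, over $g$ and $J$, of the matrices

$$J^TU\,B_{gg^T}(H)\,U^TJ,\qquad H=U^TJH_0J^TU.$$

So one of the matrices $B_{gg^T}(H)$ has trace norm at least $\beta_k-4M/\sqrt r$. Since $\|H\|_F=1$ and $\operatorname{rank}H\le k$, it has trace one and rank at most $2k$. □

**THEOREM 5.2.** *Let $\gamma\in(0,1)$.*

(a) *If $\gamma<\gamma_*$, then for every SDP of every order, the Newton system of $L_{\rm sq}$ has a unique solution at every strictly feasible pair in $\mathcal N_\infty(\gamma)$.*

(b) *If $\gamma>\gamma_*$, there is $n_0(\gamma)$ such that every smooth rule of order $n\ge n_0(\gamma)$ breaks down in $\mathcal N_\infty(\gamma)$.*

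(c) *There is an absolute constant $n_1$ such that every smooth rule of order $n\ge n_1/\gamma^2$ breaks down in $\mathcal N_{-\infty}(\gamma)$.*

*Proof.* Statement (a) follows from Lemmas 2.2(a) and 2.3.

For (b) and (c), by Lemma 2.2(b) it suffices to find a singular pair in the interior of the neighborhood in question. Since $\mathcal N_\infty(\gamma)\subset\mathcal N_{-\infty}(\gamma)$, we may assume in both cases that the hypothesis of Lemma 5.1 holds. Let $B$ be the matrix that it provides, and let $\zeta=\|B\|_1$.

(b) Fix $k\ge2$ with $\beta_k>1/\gamma$. For all $n$ beyond a bound that depends only on $\gamma$, we have $n\ge4k$ and $\zeta>1/\gamma$. Let $P$ be the orthogonal projector onto the kernel of $B$, and put

$$V=I-\zeta^{-1}\big(\operatorname{sgn}(B)-tP\big),\qquad t=\frac{\operatorname{Tr}\operatorname{sgn}(B)}{\operatorname{Tr}P}.$$

The rank bound gives $|t|\le1$. Hence $\mu=1$, $\|V-I\|=1/\zeta<\gamma$, and $V\bullet B=0$, as required.

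(c) Take $k=2$. Since $\beta_2\ge2/\sqrt3>1.15$, a sufficiently large $n_1\ge80$ ensures that $\zeta\ge1.1$. Let $P$ now be the orthogonal projector onto the span of the eigenvectors of $B$ with negative eigenvalues. Then $P\bullet B=-(\zeta-1)/2$. Therefore

$$V=I+\frac{2}{\zeta-1}\,P$$

satisfies $V\bullet B=0$. We have $V\succeq I$ and $\mu\le1+80/n\le1+\gamma$. Hence $\lambda_{\min}[V]\ge1>(1-\gamma)\mu$, and the corresponding singular pair is interior to $\mathcal N_{-\infty}(\gamma)$. □

Combining the theorem with Lemma 2.1 gives a statement that does not mention factorizations.

**COROLLARY 5.3.** *Let $\gamma\in(0,1)$, $\sigma\in[0,1]$, and $n\ge n_1/\gamma^2$. Let $\Phi$ be any $C^1$ isospectral map that is linear in $S$. Then there are an SDP of order $n$ and a strictly feasible pair in $\mathcal N_{-\infty}(\gamma)$ at which the Newton direction for $\Phi=\sigma\mu I$ does not exist.*

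## 6. Arbitrary rules and nonlinear maps

In this section, we show that neither a discontinuous rule nor a nonlinear dependence on $S$ removes the factor $\log n$. The first result says that, for every rule, some relative perturbation of size $O(1/\log n)$ produces a relative change of at least one in the factor.

**THEOREM 6.1.** *There is an absolute constant $c_0$ such that, for all sufficiently large $n$ and every rule $L$ of order $n$, not necessarily continuous or measurable, there are $X,Y\in\mathcal S^n_{++}$ with*

$$\|X^{-1/2}(Y-X)X^{-1/2}\|\le\frac{c_0}{\log n},\qquad \|L(X)^{-1}L(Y)-I\|\ge1.$$

*Proof.* Let $q=\lfloor n^{1/10}\rfloor$, $k=2q$, and $r=\lfloor n/k\rfloor$. Throughout, $n$ is larger than an absolute constant.

*Step 1: a nearly orthogonal element of $G$ that nearly reverses a vector.* Take $H$ from Lemma 2.4(c). Let $T=\mathcal T(H)$, which is strictly lower triangular, and let $\Omega=T-H/2$. This matrix is skew-symmetric and has norm $\log q+O(1)$. With $t=\pi/\|\Omega\|\le1$, there is a unit vector $z\in\Re^k$ such that $z^Te^{t\Omega}=-z^T$. Since $\Omega$ generates orthogonal matrices, variation of constants gives

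$$\|e^{tT}-e^{t\Omega}\|\le\eta\equiv e^{t\pi/2}-1.$$

Both $\eta\log n$ and its reciprocal are $O(1)$. Put

$$h=\exp(tJTJ^T)\in G,\qquad Q=\exp(tJ\Omega J^T),\qquad v=Jz.$$

Then $Q$ is orthogonal, $\|h-Q\|\le\eta$, $|v|=1$, and $v^TQ=-v^T$.

*Step 2: smoothing.* Fix a dense sequence in $G$, and let $\kappa(g)$ be its first term satisfying $\|g^{-1}\kappa(g)-I\|<\eta$. Then $U_0=U\circ\kappa$ is Borel measurable, whatever $L$ is.

Let $N$ be strictly lower triangular with independent standard normal entries below the diagonal. Put $Z=I+\lambda N$, where $\lambda=\eta/(100\sqrt n)$. A full $n\times n$ standard normal matrix has expected norm at most $2\sqrt n$ [5], and by Jensen's inequality so does $N$. Markov's inequality gives

$$\operatorname{Prob}(\|Z-I\|>\eta)\le1/50. \tag{6.1}$$

Define $W(g)=\mathbb E\,U_0(gZ)=\int_GU_0(g')\rho(g^{-1}g')\,dg'$, where $\rho$ is the Gaussian density of $Z$. This map is $C^\infty$ and satisfies $\|W\|\le1$. Differentiating the density, we obtain

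$$\partial_{ij}W(g)=\mathbb E\,[\xi_{ij}U_0(gZ)],\qquad \xi_{ij}=\frac{(Z-I)\bullet(e_{ij}Z)}{\lambda^2}=\frac{N_{ij}}{\lambda}+\sum_{l<j}N_{il}N_{jl}.$$

The random variables $\xi_{ij}$, $i>j$, are mutually orthogonal, with second moments at most $\lambda^{-2}+n$. By Bessel's inequality, every row $w_l$ of $W$ satisfies $\sum_{i>j}|\partial_{ij}w_l|^2\le\lambda^{-2}+n$. Thus $W$ is $M$-regular with $M^2=(\lambda^{-2}+n)/r$, and

$$\delta\equiv3k^3M/\sqrt r=O(k^4n^{-1/2}\log n)\to0.$$

*Step 3: choice of $g$ and $J$.* Let $\chi$ be an $\epsilon$-flat cutoff as in Lemma 3.3. Expand $v=\sum_cz_cv_c$ and $JTJ^T=\sum_{a>b}T_{ab}v_av_b^T$, and note that all the coefficients lie in $[-1,1]$. By (3.1) and Lemma 3.3,

$$\mathbb E\,\big\|v^T\big((\chi W)(\cdot\,h)-\chi W\big)\big\|_G\le2\delta/3,\qquad \|\chi(\cdot\,h)-\chi\|_G\le n^2\epsilon,$$

where the expectation is over $J$. For small $\epsilon$, it follows that $\mathbb E\|\chi\,v^T(W(\cdot\,h)-W)\|_G\le\delta$. Since $\|\chi\|_G=1$, we can fix $J$ and $g$ such that

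$$|v^TW(gh)-v^TW(g)|\le\delta.$$

*Step 4: return to $L$.* Let $Z_1,Z_2$ be independent copies of $Z$. Put

$$g_1=\kappa(gZ_1),\qquad g_2=\kappa(ghZ_2),\qquad x_p=v^TU(g_p)\quad(p=1,2).$$

The unit vectors $x_1,x_2$ are independent, with means $v^TW(g)$ and $v^TW(gh)$. Hence

$$\mathbb E|x_1+x_2|^2=2+2\langle\mathbb Ex_1,\mathbb Ex_2\rangle\ge2-\delta^2.$$

By (6.1) and the bound $|x_1+x_2|^2\le4$, some outcome satisfies $\|Z_1-I\|\le\eta$, $\|Z_2-I\|\le\eta$, and $|x_1+x_2|^2\ge2-\delta^2-4/25\ge(1.3)^2$.

For this outcome, the matrix $R=g_1^{-1}g_2$ satisfies $\|R-Q\|=O(\eta)$. Let $X=g_1g_1^T$ and $Y=g_2g_2^T$. Then

$$\|X^{-1/2}(Y-X)X^{-1/2}\|=\|RR^T-I\|=O(\eta).$$

Finally, multiplying on the left by $v^T$ and using $v^TQ=-v^T$, we get

$$\|L(X)^{-1}L(Y)-I\|=\|RU(g_2)-U(g_1)\|\ge|x_1+x_2|-O(\eta)\ge1.\qquad\square$$

The order $1/\log n$ cannot be improved. Suppose that $d\equiv\|X^{-1/2}(Y-X)X^{-1/2}\|\le1/2$. Along the segment from $X$ to $Y$, the square root satisfies $\|L^{-1}\dot L\|\le2d\,\psi_{\rm op}(L_{\rm sq})$. Gronwall's inequality and Theorem 4.2(b) then give $\|X^{-1/2}Y^{1/2}-I\|\le e^{O(d\log n)}-1$.

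Our last result concerns the second derivative of the central path map, which governs the Taylor expansions used in [3, 11]. At a pair $(X,S)$, we measure $\Delta=(\Delta X,\Delta S)$ by

$$\|\Delta\|_{X,S}\equiv\max\{\|X^{-1/2}\Delta XX^{-1/2}\|,\ \|S^{-1/2}\Delta SS^{-1/2}\|\}.$$

In linear programming, the second derivative of the componentwise product along a unit direction has norm at most 2 at every central pair with $\mu=1$.

**THEOREM 6.2.** *For large $n$ and every $C^2$ isospectral map $\Phi$, there are $X\in\mathcal S^n_{++}$ and $\Delta$ with $\|\Delta\|_{X,X^{-1}}\le1$ such that*

$$\|\Phi''(X,X^{-1})[\Delta,\Delta]\|\ge\pi^{-1}\log n-O(\log\log n).$$

*Proof.* Let $L$ be the rule given by Lemma 2.1. By Theorem 4.2(b), there are $X$ and $H$ with $\|H\|=1$ such that $\Omega=\Omega_X(H)$ has norm at least $\pi^{-1}\log n-O(\log\log n)$. Choose an invariant plane of $\Omega$ on which its norm is attained. Let $K$ equal $\operatorname{diag}(1,-1)$ on this plane and zero on its orthogonal complement, so that $\|[K,\Omega]\|=2\|\Omega\|$. The directions

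$$\Delta_1=(LHL^T,\,-L^{-T}HL^{-1}),\qquad \Delta_2=(0,\,L^{-T}KL^{-1})$$

have norm one at $(X,X^{-1})$, and $\Delta_1$ is tangent to the set $\{S=X^{-1}\}$. Differentiating (2.1) with respect to $X$ gives

$$\Phi''(X,X^{-1})[\Delta_1,\Delta_2]=E_X(H)^TK+KE_X(H)=\tfrac12(HK+KH)+[K,\Omega].$$

This matrix has norm at least $2\|\Omega\|-1$. By polarization, one of the two directions $\Delta=(\Delta_1\pm\Delta_2)/2$ satisfies $\|\Phi''(X,X^{-1})[\Delta,\Delta]\|\ge\|\Omega\|-1/2$. □

## 7. Concluding remarks

The constant $1/\sqrt2$ in (1.2) and the factor $\log n$ in its operator norm version are unavoidable, as $n\to\infty$, for every smooth way of factoring positive definite matrices. In the same limit, the direction of Monteiro and Tsuchiya has the largest guaranteed radius of existence among the Newton directions of all $C^1$ isospectral maps that are linear in $S$. Their use of iterate-dependent scalings in the long-step method also has a structural reason. By Corollary 5.3, no single map of that class provides a Newton direction throughout a given long-step neighborhood for all SDPs of large order.

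Our results are not lower bounds on iteration counts. The unfavorable points may have very ill-conditioned $X$, and we have not shown that an algorithm started on the central path reaches them. Theorem 5.2 does not apply to methods that change the rule between iterations, or to factors that depend on both $X$ and $S$. Finally, the optimality is asymptotic. For fixed $n$, Theorem 4.2(a) leaves room for an improvement of order $1/n$ in the Frobenius constant, and we do not know whether any rule achieves one.
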